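# Cascading Bandits With Strategic Scorers: The Price of Anarchy Is 1+√2

Claude

*Autonomous unpublished manuscript*

**Abstract**—In a cascade of inference models, a scorer decides whether each model answers a query, and the best ordering sorts the models by error probability. We ask how good this ordering is when each scorer is tuned by a provider who wants to serve as many queries as possible. Every coarse correlated equilibrium earns at least $\sqrt2-1$ times the reward of an oracle that routes each query to the model most likely to answer it well. The constant is tight, even for Nash equilibria compared with the best cascade. When the error probabilities must be learned, the Lower Confidence Bound (LCB) policy keeps this guarantee over $T$ slots with $K$ models, up to an additive $O(K^{3/2}\sqrt{T\log T})$. We also prove that the constant is unchanged when scorers report arbitrary calibrated scores. This gives the exact price of anarchy of competitive information disclosure with one winner and independent senders who maximise their chance of winning.

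**Index Terms**—cascade bandits, strategic arms, price of anarchy

## I. Introduction

An edge platform can answer queries with a collection of small, specialised models. These models may come from different providers, each paid for the queries that its model serves. The provider is also best placed to build the module that decides when its model should answer. The platform wants correct answers, whereas the provider wants traffic.

We study this conflict in the model of Sri Prakash, Karamchandani and Moharir [1]. A query moves down a cascade until some scorer fires, and the user rates the answer of that model. Scorer $i$ fires with probability $\mu_i$, and its answer is then unsatisfactory with probability $p_i$. It is shown in [1] that the optimal ordering sorts the models by $p_i$, whatever the $\mu_i$, and that LCB learns it with constant regret.

In [1], and in the extension [2], the parameters of each arm are fixed. A provider, however, can change them. Lowering the scorer's threshold raises $\mu_i$, but it also raises $p_i$ and so moves the model back in the cascade. *How much reward does sorting by error probability secure once the scorers respond to it?*

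For known error probabilities, the providers play a contest related to the games of boldness of [3], in which the player who succeeds at the hardest task wins. Strategic arms have been studied in bandits where arms withhold reward [4] or choose click rates [5]. Recent work on markets for inference treats competing classifiers [6] and a routing provider facing a strategic user [7]. These works do not bound the equilibrium reward of a cascade of competing scorers.

The closest earlier work concerns competitive information disclosure [8], where senders design signals about their own quality and a receiver selects the highest posterior mean. Banerjee, Munagala, Shen and Wang [9] prove that the price of anarchy is bounded for independent qualities, even with several winners and heterogeneous utilities. Their constants, quoted from memory, are an upper bound of $11+5\sqrt5$, an upper bound of $4$ in a special case, and a lower bound of $2$. The idea of testing an equilibrium against a deviation that pools a sender's top quantiles comes from this literature. That arguments based on fixed deviations extend to coarse correlated equilibria is also well known [10]. The bounds of [9] concern a different game from the cascade, in which a scorer is binary and a silent model never serves.

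This paper makes three contributions.

1. Sorting by error probability has price of anarchy exactly $1+\sqrt2$ (Theorems 1 and 2). An ordering that ignores the scorers can lose a factor $K$.
2. LCB achieves the same constant without knowing the models. At approximate equilibria, no policy with sublinear worst-case regret achieves a better one (Theorems 3 and 4).
3. The price of anarchy is also exactly $1+\sqrt2$ in the single-winner disclosure game with arbitrary independent priors (Theorem 5). For that game, this improves both the upper and the lower bound of [9].

## II. Problem Setup

There are $K$ arms, each owned by a provider. In slot $t$, provider $i$ privately sees a confidence $Q_i(t)\in[0,1]$. Given this confidence, its answer would receive feedback $Y_i(t)\sim\mathrm{Ber}(Q_i(t))$. The pairs $(Q_i(t),Y_i(t))$ are independent across arms and i.i.d. across slots. Their laws are otherwise arbitrary. We omit $t$ when discussing a single slot.

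Before the first slot, provider $i$ chooses a *rate* $\mu_i\in[0,1]$. Its scorer fires ($X_i=1$) on the top $\mu_i$ fraction of the law of $Q_i$, randomising independently at the threshold if necessary. Define
$$s_i(\mu_i)=\mathbb E[Q_iX_i],\qquad v_i(\mu_i)=\frac{s_i(\mu_i)}{\mu_i}=1-p_i,$$
with $v_i(0)=1$. We call $v_i$ the *precision*. No other scorer with the same rate has higher precision. The function $s_i$ is nondecreasing, and $v_i(\mu_i)\ge s_i(1)=\mathbb E Q_i$.

Once the profile $\boldsymbol\mu=(\mu_1,\dots,\mu_K)$ is fixed, the platform faces the problem of [1]. It orders the arms in each slot, the first arm that fires serves, and the feedback is the reward. The reward is zero if no arm fires. Put
$$V_i=X_i\,v_i(\mu_i),\qquad M_i=\max_{j\ne i}V_j,\qquad Z=\max_jV_j.$$
The *static optimal policy* sorts the arms by increasing $p_i$, with an arbitrary rule for ties. Its expected reward per slot is $\mathbb E[Z\mid\boldsymbol\mu]$, and regret is measured against it.

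The payoff of a provider is its *traffic*, the expected fraction of slots in which it serves. Given the platform's policy, a distribution over profiles is an *$\varepsilon$-equilibrium* if no provider gains more than $\varepsilon$ in expectation by switching to a fixed rate. The $0$-equilibria are the coarse correlated equilibria, which include all mixed Nash equilibria. We write $u_i$ for the traffic of provider $i$ and $r$ for the expected reward per slot, both averaged over the equilibrium.

Our benchmark is $r^\star=\mathbb E\max_iQ_i$. No choice of scorers and ordering earns more. The *price of anarchy* is the supremum of $r^\star/r$ over all $K$, all laws and all $0$-equilibria. Throughout,
$$\rho=1+\sqrt2,\qquad 1/\rho=\sqrt2-1.$$

Let $m_i$ be the probability that $i$ is the smallest index attaining $\max_jQ_j$, and let $\sigma_i=s_i(m_i)$. When $\sigma_i>0$, put $h_i=\sigma_i/m_i$. We use three facts.

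- **(P1)** $\sum_im_i=1$ and $\sum_i\sigma_i\ge r^\star$. Indeed, a threshold event maximises $\mathbb E[Q_i\mathbf 1_A]$ among events $A$ of probability $m_i$.
- **(P2)** Every rate of arm $i$ has precision at least $s_i(1)\ge\sigma_i$.
- **(P3)** For $x\in[\sigma_i,h_i]$, the rate $\sigma_i/x$ lies in $[m_i,1]$ and has precision at least $x$, because $s_i$ is nondecreasing.

## III. Results

We treat the static optimal policy first, followed by committed orderings, LCB and graded scores.

### A. Static Optimal Policy

**Theorem 1.** *Under the static optimal policy, every $\varepsilon$-equilibrium satisfies*
$$r\ge(\sqrt2-1)(r^\star-K\varepsilon).$$

*Proof.* Let $G(x)=\mathbb P(Z<x)$, where the probability includes the draw of the profile. Then $r=\int_0^\infty(1-G)$. We apply Lemma 1 below to the arms with $\sigma_i>0$.

Suppose that provider $i$ switches to the rate $\sigma_i/x$, where $x\in[\sigma_i,h_i]$. By (P3), it serves whenever it fires and $M_i<x$. These two events are independent, and $\mathbb P(M_i<x)\ge G(x)$. This gives (1).

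By (P2), $Z\ge\sigma_i$ whenever arm $i$ serves. At most one arm serves in a slot, which gives (2). Lemma 1 and (P1) now yield $r^\star\le\rho r+K\varepsilon$. ∎

**Lemma 1.** *Let $G:(0,\infty)\to[0,1]$ be nondecreasing, with $G(x)=1$ for $x>1$. For at most $K$ indices $i$, let $0<\sigma_i\le m_i$, $h_i=\sigma_i/m_i$ and $u_i\ge0$, where $\sum_im_i\le1$. Suppose that, for some $\varepsilon\ge0$,*
$$u_i+\varepsilon\ge\frac{\sigma_i}{x}\,G(x)\qquad\text{for all }i\text{ and }x\in[\sigma_i,h_i],\tag{1}$$
$$\sum_{i:\,\sigma_i\ge x}u_i\le1-G(x)\qquad\text{for all }x>0.\tag{2}$$
*Then $\sum_i\sigma_i\le\rho\int_0^\infty(1-G(x))\,dx+K\varepsilon$.*

**Theorem 2.** *For every $\rho'<1+\sqrt2$, there is an instance in which some cascade earns $r^\star$, while the static optimal policy has a mixed Nash equilibrium with $r^\star>\rho'r$. This holds for every tie-breaking rule.*

Lemma 1 and Theorem 2 are proved in the Appendix.

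**Remark 1.** The instance of Theorem 2 combines two losses. Many narrow specialists dilute their correct answers with wrong ones. A broader specialist almost always fires, and so blocks a generalist that would have been a useful fallback.

### B. Committed Orderings

Suppose that the ordering does not depend on the scorers in use. This is the case in the commit phase of Explore and Commit [1] if the providers retune after exploration. Rate $1$ is then a dominant strategy, and when all providers use it, the first arm serves every query.

If every $Q_i$ is $\mathrm{Ber}(\xi)$, this equilibrium has $r=\xi$, while $r^\star=1-(1-\xi)^K$. The ratio tends to $K$ as $\xi\to0$. A guarantee independent of $K$ therefore requires an ordering that responds to the scorers.

### C. LCB

The platform now knows neither the laws nor the rates, and it runs LCB for $T\ge3$ slots. Let $S_i(t)$ be the number of ratings of arm $i$ before slot $t$, and let $\hat p_i(t)$ be their empirical error rate. The arms are sorted by increasing
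$$L_i(t)=\hat p_i(t)-\sqrt{2\log t/S_i(t)}.$$
We set $L_i(t)=-\infty$ when $S_i(t)=0$, in place of the initial sampling phase of [1].

Traffic is now a polynomial in the quantities $\mu_j$ and $s_j(\mu_j)$, so it is continuous in the profile. A game with compact metric strategy spaces and continuous payoffs has a mixed Nash equilibrium [11], so equilibria exist.

The constant regret bound of [1] is not uniform over profiles. Providers may choose nearly equal error probabilities, or rate $1$. Our argument therefore avoids any dependence on gaps.

**Theorem 3.** *Let $\lambda=\sqrt{10K\log T/T}$. Under LCB, every $\varepsilon$-equilibrium satisfies*
$$r\ge(\sqrt2-1)(r^\star-K\varepsilon)-2(K+2)\lambda.$$

*Proof.* Consider a uniformly random slot. Let $D$ be the largest amount by which the precision of an arm behind the serving arm exceeds that of the serving arm. Set $D=0$ if there is no such excess or if no arm serves.

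All other firing arms are behind the serving arm, so the served precision is at least $Z-D$. By Lemma 2 below,
$$r\ge\mathbb EZ-\int_0^\infty\min\{1,\lambda^2/\delta^2\}\,d\delta=\mathbb EZ-2\lambda.\tag{3}$$

For a profile $\boldsymbol\mu$ and $x\in(0,1]$, define
$$H_{\boldsymbol\mu}(x)=\min\Big\{1,\ \inf_{\delta>0}\big[\mathbb P(Z>x-\delta\mid\boldsymbol\mu)+\lambda^2/\delta^2\big]\Big\}.$$
This function is nonincreasing in $x$ and is at least $\mathbb P(Z\ge x\mid\boldsymbol\mu)$. Let $G(x)=1-\mathbb EH_{\boldsymbol\mu}(x)$ on $(0,1]$, and let $G(x)=1$ for $x>1$. Condition (2) follows from (P2), as in Theorem 1.

Now fix $\boldsymbol\mu$, and let provider $i$ switch to the rate $\sigma_i/x$, where $x\in[\sigma_i,h_i]$. If the query does not reach arm $i$, it is served by an arm ahead of $i$. For every $\delta>0$, (P3) then implies that $M_i>x-\delta$ or $D\ge\delta$. The law of $M_i$ is unaffected by the switch. Applying Lemma 2 to the new profile, we find that arm $i$ is reached with probability at least $1-H_{\boldsymbol\mu}(x)$. Being reached is independent of firing, so averaging over $\boldsymbol\mu$ gives (1).

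Finally, in the definition of $H_{\boldsymbol\mu}(x)$, let $\delta$ be the distance from $x$ to the nearest point of $\{0,v_1(\mu_1),\dots,v_K(\mu_K)\}$ strictly below $x$. Then
$$H_{\boldsymbol\mu}(x)\le\mathbb P(Z\ge x\mid\boldsymbol\mu)+\min\{1,\lambda^2/\delta^2\}.$$
These points divide $(0,1]$ into at most $K+1$ intervals, so
$$\int_0^\infty(1-G)\le\mathbb EZ+2(K+1)\lambda.$$
The theorem follows from Lemma 1, (P1) and (3). ∎

**Lemma 2.** *Under LCB, for every fixed profile and every $\delta>0$, we have $\mathbb P(D\ge\delta)\le\lambda^2/\delta^2$.*

A better learning algorithm cannot improve the constant in Theorem 3.

**Theorem 4.** *Fix $\rho'<1+\sqrt2$, and take the instance of Theorem 2. Every policy whose regret is $o(T)$, uniformly over profiles, has $\varepsilon_T$-equilibria with $\varepsilon_T\to0$ and $r^\star>\rho'r$.*

Lemma 2 and Theorem 4 are proved in the Appendix.

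**Remark 2.** Theorem 3 assumes that the scorers stay fixed during the $T$ slots. It does not cover providers who react to one another within a run. We also leave open whether a policy that deliberately accepts linear regret on some profiles can guarantee a better constant.

### D. Graded Scores

One might hope to recover the lost reward by asking scorers for more than one bit. In the *graded game*, provider $i$ chooses any randomised score $V_i$ computed from $Q_i$ that is calibrated, meaning $\mathbb E[Q_i\mid V_i]=V_i$. The platform reads all scores, and the highest one serves.

Payoffs are again traffic, and equilibria are defined with scoring rules in place of rates. This is the single-winner disclosure game discussed in Section I. With $Z=\max_iV_i$, independence and calibration give $r=\mathbb EZ$.

**Theorem 5.** *The price of anarchy of the graded game is exactly $1+\sqrt2$, for every tie-breaking rule. The value is the same for Nash and for coarse correlated equilibria.*

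An arm can now serve with a score below its mean, so (2) may fail. We use the richer set of deviations instead.

*Proof of the upper bound.* We have $r\ge\mathbb EV_i=\mathbb EQ_i\ge\sigma_i$ for every $i$. If $r=0$, then $r^\star=0$. Otherwise, measure confidences, scores, $\sigma_i$ and $h_i$ in units of $r$. Then $\sigma_i\le1$, and $G(x)=\mathbb P(Z<x)$ satisfies $\int_0^\infty(1-G)=1$.

Fix $i$ with $\sigma_i>0$, and let $X$ be its threshold scorer of rate $m_i$. Let $U$ have any law on $[0,h_i]$ with $\mathbb EU\le\sigma_i$. Since $\mathbb E[U/h_i]\le m_i$, there is a coupling of $U$ and $X$ with $\mathbb P(X=1\mid U)\ge U/h_i$.

The provider can generate $U$ from $X$ according to this coupling, using fresh randomness, and report the calibrated score
$$\mathbb E[Q_i\mid U]\ge h_i\,\mathbb P(X=1\mid U)\ge U.$$
The equilibrium condition therefore gives
$$u_i\ge\mathbb EG(U).\tag{4}$$

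Take $\gamma$, $a$ and $\beta$ from Lemma 3 below.

- If $h_i\le1$, let $U$ equal $h_i$ with probability $m_i$, and $0$ otherwise. Then (4) gives $u_i\ge m_iG(h_i)$.
- If $h_i>1$, use any variable admissible for $\gamma(h_i)$ with probability $\sigma_i$, and $0$ otherwise. Then (4) gives $u_i\ge\sigma_i\gamma(h_i)$.

In both cases, Lemma 3 yields $\sigma_i\le au_i+\beta m_i$. Summing over $i$ and using (P1) and $\sum_iu_i\le1$, we obtain $r^\star/r\le a+\beta\le\rho$. ∎

**Lemma 3.** *Let $G:[0,\infty)\to[0,1]$ be nondecreasing, with $\int_0^\infty(1-G)\le1$. Define*
$$\gamma(h)=\sup\{\mathbb EG(U):0\le U\le h,\ \mathbb EU\le1\}.$$
*There exist $a,\beta>0$ with $a+\beta\le\rho$ such that*
$$aG(h)\ge h-\beta\quad(0\le h\le1),\qquad a\gamma(h)\ge1-\beta/h\quad(h>1).$$

Lemma 3 and the lower bound in Theorem 5 are proved in the Appendix.

## IV. Numerical Illustration

The equilibrium of Theorem 2 can be evaluated in closed form, so no simulation is needed. It has $K=n+2$ arms, a scale $\xi$, and parameters $b'<b=\sqrt2-1$. As $\xi\to0$ and $b'\uparrow b$,
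$$\frac{r^\star}{\xi}\to\frac{n(1-b^{1+1/n})}{n+1}+2b,\qquad\frac r\xi\to1-\frac{1-b^{2+1/n}}{2+1/n}.$$

| $K$ | $r^\star/\xi$ | $r/\xi$ | $r^\star/r$ |
|---|---|---|---|
| 6 | 1.363 | 0.617 | 2.21 |
| 12 | 1.393 | 0.599 | 2.33 |
| 102 | 1.412 | 0.587 | 2.41 |
| $\infty$ | $\sqrt2$ | $2-\sqrt2$ | $1+\sqrt2$ |

Six providers are thus enough to lose more than half of the attainable reward.

## V. Appendix

### Proof of Lemma 1

Since $\sum_i\sigma_i\le1$, we may assume $\varepsilon<1$. Then $G(\sigma_i)<1$ for every $i$. Otherwise (2) would give $u_i=0$, and (1) at $x=\sigma_i$ would give $\varepsilon\ge1$.

For $y\in(0,1]$, let $z(y)=\inf\{x>0:G(x)\ge y\}$. This function is nondecreasing and left-continuous, takes values in $[0,1]$, and satisfies $\int_0^1z=\int_0^\infty(1-G)$. Moreover,
$$x>z(y)\ \Rightarrow\ G(x)\ge y,\qquad\text{equivalently,}\qquad y>G(x)\ \Rightarrow\ z(y)\ge x.\tag{5}$$
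Define
$$\eta(y)=\min_{y\le y'\le1}\frac{z(y')}{y'},\qquad\beta=\sup_{0<y\le1}\big(z(y)-y\,\eta(y)\big).$$
The minimum exists because $z$ is lower semicontinuous. The function $\eta$ is nondecreasing, $\eta\le1$, and $z(y)\ge y\eta(y)$. If $y^*$ attains the minimum for $y$, then $\eta$ is constant on $[y,y^*]$.

**Step 1: a bound for one arm.** We claim that
$$\sigma_i\le\eta(y)(u_i+\varepsilon)+\beta m_i\qquad\text{for all }y\in(G(\sigma_i),1].\tag{6}$$
Let $y^*\ge y$ attain the minimum for $y$. By (5), $z(y^*)\ge\sigma_i>0$.

*Case 1: $h_i>z(y^*)$.* Let $x\downarrow z(y^*)$ in (1). By (5),
$$u_i+\varepsilon\ge\frac{\sigma_iy^*}{z(y^*)}=\frac{\sigma_i}{\eta(y)},$$
which implies (6).

*Case 2: $h_i\le z(y^*)$.* We first show that
$$h_i\le\eta(y)G(h_i)+\beta.\tag{7}$$
If $G(h_i)\ge y^*$, this follows from $h_i\le z(y^*)=y^*\eta(y)$. Otherwise, for each $y'\in(G(h_i),y^*]$, (5) gives
$$h_i\le z(y')\le y'\eta(y')+\beta\le y'\eta(y^*)+\beta=y'\eta(y)+\beta.$$
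Letting $y'\downarrow G(h_i)$ proves (7). Now (1) at $x=h_i$ reads $m_iG(h_i)\le u_i+\varepsilon$, so multiplying (7) by $m_i$ gives (6).

**Step 2: summing over arms.** Number the arms so that $\sigma_1\ge\sigma_2\ge\cdots$, and set
$$J_i=\Big(1-\sum_{j\le i}u_j,\ 1-\sum_{j<i}u_j\Big].$$
These intervals are disjoint, $J_i$ has length $u_i$, and $J_i\subseteq(G(\sigma_i),1]$ by (2). Average (6) over $y\in J_i$, or take $y=1$ if $u_i=0$. This gives $\sigma_i\le\int_{J_i}\eta+\varepsilon+\beta m_i$. Hence
$$\sum_i\sigma_i\le\int_0^1\eta+\beta+K\varepsilon.\tag{8}$$

**Step 3: comparison with $\int z$.** Fix $y_0\in(0,1]$, and put $a=\eta(y_0)$. Write $z(y_0)-ay_0=ad$ with $d\ge0$. If $a=0$, then $z(y_0)=0$ and we take $d=0$.

Let $y^*$ attain the minimum for $y_0$. Since $z(y_0)\le z(y^*)=ay^*$, we have $y_0+d\le y^*\le1$. Thus $\eta=a$ on $[y_0,y_0+d]$, and on this interval
$$z(y)-y\eta(y)\ge z(y_0)-ay=a(y_0+d-y).$$
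Elsewhere $z(y)-y\eta(y)\ge0$. It follows that
$$\rho\int_0^1z-\int_0^1\eta\ \ge\ \int_0^1(\rho y-1)\eta(y)\,dy+\frac{\rho ad^2}{2}.\tag{9}$$

For $w\ge0$, the set $\{y:\eta(y)>w\}$ is empty or is an interval ending at $1$. Let $\ell(w)$ be its length. By Fubini's theorem,
$$\int_0^1(\rho y-1)\eta(y)\,dy=\int_0^\infty f(\ell(w))\,dw,\qquad f(\ell)=(\rho-1)\ell-\frac{\rho\ell^2}{2}.$$
The function $f$ is concave, and $f(0)=0$. Because $\rho^2-2\rho=1$,
$$f(1)=\frac\rho2-1=\frac1{2\rho}=\max_{x\in\mathbb R}\Big(x-\frac{\rho x^2}{2}\Big).$$
In particular, $f\ge0$ on $[0,1]$.

For $w<a$ we have $d\le1-y_0\le\ell(w)\le1$. Concavity and $\rho\ge2$ then give
$$f(\ell(w))\ge\min\{f(d),f(1)\}\ge d-\rho d^2/2.$$
The right side of (9) is therefore at least $ad=z(y_0)-y_0\eta(y_0)$. Taking the supremum over $y_0$ yields $\int_0^1\eta+\beta\le\rho\int_0^1z$. Together with (8), this proves the lemma. ∎

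### Proof of Theorem 2

**Instance.** Let $b=\sqrt2-1$, $b'\in(0,b)$ and $\xi\in(0,1)$. Put $F(x)=x^{1/n}$ and
$$\sigma=\int_b^1x\,dF(x)=\frac{1-b^{1+1/n}}{n+1},$$
where $n$ is large enough that $\sigma\le bb'$. There are $n+2$ arms.

- For $i\le n$, $Q_i\sim\mathrm{Ber}(\xi c_i)$ with $c_i=\sigma$.
- $Q_{n+1}\sim\mathrm{Ber}(\xi c_{n+1})$ with $c_{n+1}=b$.
- $Q_{n+2}$ is the constant $\xi b'$.

For $i\le n+1$ and $x\ge c_i$, say that arm $i$ plays *level* $x$ if its rate is $c_i/x$. Its precision is then $\min\{1,\xi x\}$. Every positive rate corresponds to a level, and rate zero earns nothing.

**Strategies.** Independently, each arm $i\le n+1$ plays levels in $(b,1]$ according to the measure $x\,dF(x)/c_i$. For $i\le n$, this measure has mass one. Arm $n+1$ puts its remaining mass $1-\sigma/b$ on level $b$, which is rate $1$. Arm $n+2$ plays rate $1$.

At level $x$, arm $i$ fires with probability $c_i/x$. Hence $V_i/\xi$ has law $dF$ on $(b,1]$, and
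$$\mathbb P(V_i\le\xi x)=x^{1/n}\qquad(b\le x\le1,\ i\le n+1).\tag{10}$$

**Equilibrium.** We claim that $\mathbb P(M_i\le\xi x)\le x$ for all $i\le n+1$ and $x\ge c_i$. For $x\in[b,1]$, equality holds by (10). For $x>1$, the claim is trivial.

Levels $x<b$ are available only to arms $i\le n$. If $x<b'$, the probability is zero because of arm $n+2$. If $b'\le x<b$, the event requires that arm $n+1$ does not play level $b$. Its probability is then at most $\sigma/b\le b'\le x$. This proves the claim.

No level therefore earns arm $i$ more than $(c_i/x)\,x=c_i$, even if it wins every tie. Each level that it plays earns exactly $c_i$, since ties at those levels have probability zero. Arm $n+2$ is last at every positive rate, so rate $1$ is optimal for it. The strategies thus form a Nash equilibrium.

**Rewards.** By (10),
$$\frac r\xi\le b+\int_b^1(1-x^{1+1/n})\,dx,\tag{11}$$
and the right side tends to $(1+b^2)/2$ as $n\to\infty$.

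For comparison, let each arm $i\le n+1$ fire exactly when $Q_i=1$, and place arm $n+2$ last with rate $1$. This cascade earns
$$r^\star=1-(1-\xi\sigma)^n(1-\xi b)(1-\xi b').$$
As $\xi\to0$, we have $r^\star/\xi\to n\sigma+b+b'$. Next let $n\to\infty$, so that $n\sigma\to1-b$, and then let $b'\uparrow b$. The resulting lower bound on $r^\star/r$ tends to
$$\frac{2(1+b)}{1+b^2}=1+\sqrt2.$$
∎

### Proof of Lemma 2

We use the standard counting argument for confidence-bound policies, as in [12]. Since $D\le1$, assume $\delta\le1$.

Call slot $t$ *good* if $|\hat p_j(t)-p_j|<\sqrt{2\log t/S_j(t)}$ for every $j$ with $S_j(t)\ge1$. The successive error indicators of arm $j$ are i.i.d. $\mathrm{Ber}(p_j)$. By Hoeffding's inequality and a union bound over $j$ and $S_j(t)$, the expected number of slots that are not good is at most
$$\sum_{t\ge1}2K(t-1)t^{-4}\le K.$$

Suppose that arm $j$ serves in a good slot with $D\ge\delta$. Then some arm $i$ behind $j$ has $p_i\le p_j-\delta$. Either $S_j(t)=0$, or
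$$p_j-2\sqrt{2\log T/S_j(t)}<L_j(t)\le L_i(t)<p_j-\delta.$$
In both cases $S_j(t)<8\log T/\delta^2$. Each such slot increases $S_j$, so there are at most $8\log T/\delta^2+1$ of them for each $j$.

The expected number of slots with $D\ge\delta$ is thus at most
$$8K\log T/\delta^2+2K\le10K\log T/\delta^2.$$
Dividing by $T$ completes the proof. ∎

### Proof of Theorem 4

Let the providers use the strategies of Theorem 2. No policy earns more than $\mathbb EZ$ per slot, so $r^\star>\rho'r$. It remains to bound the gain from a deviation.

Choose positive $\delta=\delta_T\to0$ such that the regret is at most $\delta^2T$ on every profile. Consider a uniformly random slot. The difference between $Z$ and the served precision (zero if no arm serves) is nonnegative and has mean at most $\delta^2$. By Markov's inequality, it exceeds $\delta$ with probability at most $\delta$.

Let $u_i^0$ be the traffic of arm $i$ in the equilibrium of Theorem 2. Under the learning policy, its traffic is at least
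$$\mathbb P(V_i>M_i+\delta)-\delta.$$
This tends to $u_i^0$, because ties between firing arms have probability zero.

A switch to rate $\mu'$ earns at most
$$\mu'\,\mathbb P\big(M_i\le v_i(\mu')+\delta\big)+\delta.$$
Take any sequence of such rates, and pass to a subsequence converging to some $\bar\mu$. If $\bar\mu=0$, the bound tends to zero. Otherwise, $v_i$ is continuous at $\bar\mu$, and distribution functions are upper semicontinuous. The limit superior of the bound is then at most $\bar\mu\,\mathbb P(M_i\le v_i(\bar\mu))$.

The proof of Theorem 2 bounds this last quantity by $u_i^0$, since it allowed the deviator to win all ties. Hence the largest gain from a deviation is at most some $\varepsilon_T\to0$. ∎

### Proof of Lemma 3

The function $\gamma$ is nondecreasing and at most $1$. Taking $U$ uniform on $[0,2]$ gives $2\gamma(2)\ge\int_0^2G\ge1$. Therefore
$$a=\inf\{h:h\gamma(h)\ge1\}\in[1,2].$$
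By monotonicity, $\gamma(h)\ge1/a$ for $h>a$, and $\gamma(h)\le1/a$ for $h<a$.

Set $\beta=\min\{1,\rho-a\}>0$. We have $(a-1)^2+(\rho-a)^2\ge(\rho-1)^2/2=1$, and so
$$\beta^2\ge1-(a-1)^2=a(2-a).\tag{12}$$

**A line above $G$.** For $x\ge0$, let $\psi(x)$ be the supremum of $\mathbb EG(U)$ over variables $U$ that take finitely many values in $[0,a)$ and satisfy $\mathbb EU\le x$. The function $\psi$ is nonnegative, nondecreasing and concave. It dominates $G$ on $[0,a)$, and $\psi(1)\le1/a$.

A supporting line of $\psi$ at $1$ has nonnegative slope and intercept. Raise it so that its value at $1$ is $1/a$. We obtain $\theta\in[0,1]$ such that
$$aG(x)\le1-\theta+\theta x\qquad(0\le x<a).$$
Since $\int_0^aG\ge a-1$, (12) gives
$$\int_0^a\big(1-\theta+\theta x-aG(x)\big)\,dx\le a(2-a)\Big(1-\frac\theta2\Big)\le\beta^2\Big(1-\frac\theta2\Big).$$
The integrand is nonnegative on $[0,a)$. Thus every interval $J\subseteq[0,a]$ of positive length, with midpoint $c$, satisfies
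$$\frac a{|J|}\int_JG\ \ge\ 1-\theta(1-c)-\frac{\beta^2(1-\theta/2)}{|J|}.\tag{13}$$

**Case 1: $h\le1$.** The claim is trivial if $h\le\beta$. Otherwise, apply (13) to $J=[h-\beta,h]$. Since $G$ is nondecreasing,
$$aG(h)\ge1-\theta(1-h)-\beta\ge h-\beta.$$

**Case 2: $1<h\le a$.** Let $J$ have length $\beta h$ and midpoint $c=\min\{1,h(1-\beta/2)\}$. Since $\beta\le1$ and $h\le2$, we have $J\subseteq[0,h]$. Since also $c\le1$, the uniform law on $J$ is admissible for $\gamma(h)$. By (13),
$$a\gamma(h)\ge1-\frac\beta h+\theta\Big(\frac\beta{2h}-(1-c)\Big).$$
The last bracket is positive if $c=1$. Otherwise it equals
$$(h-1)\Big(1-\frac{\beta(h+1)}{2h}\Big)\ge0.$$

**Case 3: $h>a$.** Here $a\gamma(h)\ge1$. ∎

### Proof of the lower bound in Theorem 5

Modify the instance of Theorem 2 in two ways. Let $c_{n+1}=b^{1+1/n}+\sigma$, and let $Q_{n+2}$ be uniform on $[\xi b',\xi b]$.

For a Bernoulli confidence, every law on $[0,1]$ with the same mean is the law of a calibrated score. To see this, couple the two so that $Q\sim\mathrm{Ber}(V)$ given $V$. The following scoring rules are therefore feasible.

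- For $i\le n$, $V_i/\xi$ has law $dF$ on $(b,1]$ and an atom of mass $b^{1/n}$ at $0$.
- $V_{n+1}/\xi$ has law $dF$ on $(b,1]$ and an atom of mass $b^{1/n}$ at $b$.
- $V_{n+2}=Q_{n+2}$.

Every calibrated score of arm $n+2$ is below $\xi b$ almost surely. That arm can never serve, so it has no profitable deviation.

Consider an arm $i\le n+1$ that reports $\xi x$. We claim that it serves with probability at most $x$, even if it wins all ties. For $x\in[b,1]$ this follows from (10), which still holds, and for $x>1$ it is trivial. For $x<b$, an arm $i\le n$ never serves, while arm $n+1$ serves with probability
$$b\,\frac{(x-b')^+}{b-b'}\le x.$$

Every calibrated score therefore earns arm $i$ at most $\mathbb EV_i/\xi=c_i$. The prescribed score attains this bound, since almost surely its probability of serving is exactly $V_i/\xi$. The profile is a Nash equilibrium.

Bound (11) is unchanged, and
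$$r^\star\ge1-(1-\xi\sigma)^n(1-\xi c_{n+1})(1-\xi b').$$
Since $c_{n+1}\to b$ as $n\to\infty$, the limits taken in the proof of Theorem 2 give a lower bound on $r^\star/r$ that tends to $1+\sqrt2$. ∎
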